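# Deriving Categorical Distributional Values by Cutting the List of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional values explain a classifier through the probabilities that a feature switches the prediction from one class to another. Their computation rests on the main result of Franceschi et al. (2024), a closed form for the joint law of two Gumbel-argmax samples with shared noise. The derivations known to us integrate over the region where the switch occurs. We give a short proof that needs no integration beyond the one-line Gumbel-max trick. Two inequalities show that, once the classes are sorted and cut at the right place, the two predictions are the winners of two disjoint, hence independent, lists. Each term of the formula is then a product of three probabilities. The proof covers all logits, including tied increments.

## 1. Introduction

When a classifier receives one more feature, its prediction may move from one class to another. A useful explanation says which moves occur and how often. Game-theoretic methods of explainable artificial intelligence (XAI), such as SHAP (Lundberg & Lee, 2017), attribute changes in one scalar output at a time and so do not record these moves. The *distributional values* of Franceschi et al. (2024) do record them, by sampling the prediction with and without the feature from the same noise.

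The main result of that paper, its Lemma 3.7, gives the joint law of the two samples under Gumbel noise. Its proof takes several pages. The same probabilities had been computed in econometrics as transition probabilities of the logit model (de Palma & Kilani, 2005; Bonin & Schneider, 2006). The shortest earlier route we know goes through an integral representation for random utility models (de Palma & Kilani, 2011).

In this work we replace these calculations by an identity between events (Section 3). From it we read off the formula, directly in the form given by Franceschi et al. (Section 3.1). The complete proof, including the Gumbel-max trick, is Appendix A. For completeness we also prove the general properties listed in their Proposition 3.9 (Section 3.2). We compare the argument with earlier ones in Section 4 and close with related work and limitations.

## 2. Preliminaries

We first recall the setting of Franceschi et al. (2024). Write $[n]=\{1,\dots,n\}$, and abbreviate $\{i\}$ to $i$.

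**Definition 2.1** (Distributional values). A *stochastic game* assigns to every coalition $S\subseteq[n]$ a payoff $v(S)=v(S,\varepsilon)\in\mathbb R^d$, where the noise $\varepsilon$ is common to all coalitions. For $i\notin S$, the *marginal contribution* of $i$ to $S$ is $v(S\cup i)-v(S)$, and its law is $q_{i,S}$. A *coalition structure* $p$ specifies for every player $i$ a distribution $p^i$ on subsets of $[n]\setminus i$. The *distributional value* $\xi_i(v)$ is the marginal contribution of $i$ to a coalition $S\sim p^i$ drawn independently of $\varepsilon$. Its law is $q_i=\sum_S p^i(S)\,q_{i,S}$.

In a *categorical game* with $d\ge2$ classes, every coalition has logits $\theta_S\in\mathbb R^d$. The payoff $v(S)$ is the basis vector $e_j$ whose index maximises $\theta_{S,j}+\varepsilon_j$. Here $\varepsilon_1,\dots,\varepsilon_d$ are independent standard Gumbel variables, with distribution function $\exp(-e^{-x})$. We need one classical fact about them (see e.g. Maddison et al., 2014).

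**Lemma 2.2** (Gumbel-max trick). *Let $\theta\in\mathbb R^m$ and $\bar\theta=\log\sum_j e^{\theta_j}$. The maximum and the argmax of $(\theta_j+\varepsilon_j)_{j\le m}$ are independent. The maximum has the law of $\bar\theta+\varepsilon_1$, and the argmax equals $r$ with probability $e^{\theta_r-\bar\theta}$.*

## 3. The categorical values

Fix a categorical game, a player $i$ and a coalition $S\not\ni i$. Put $\alpha=\theta_{S\cup i}$, $\beta=\theta_S$ and $\nu=\alpha-\beta$, and label the classes so that $\nu_1\ge\dots\ge\nu_d$. The scores with and without player $i$ are

$$X_j=\alpha_j+\varepsilon_j,\qquad Y_j=\beta_j+\varepsilon_j,\qquad\text{so that } X_j-Y_j=\nu_j .$$

We discard the null event on which two of the $X_j$, or two of the $Y_j$, coincide. The two predictions are $I=\arg\max_j X_j$ and $J=\arg\max_j Y_j$, and we want $Q(r,s)=\mathbb P(I=r,\,J=s)$.

The obstacle is that $I$ and $J$ depend on the same noise variables. We therefore compare them with two winners that have no noise variable in common.

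**Definition 3.1** (Gap and cuts). The *gap* is $D=X_I-Y_J$. For $1\le k<d$, the *cut at $k$* has winners, gap and *window*

$$I_k=\arg\max_{j\le k}X_j,\qquad J_k=\arg\max_{j>k}Y_j,\qquad D_k=X_{I_k}-Y_{J_k},\qquad W_k=(\nu_{k+1},\nu_k].$$

The window is empty if $\nu_k=\nu_{k+1}$.

**Lemma 3.2** (Cutting). *If $I\ne J$, then $\nu_J<D<\nu_I$, and so $I<J$. Moreover, for $r\le k<s$,*

$$\{I=r,\ J=s,\ D\in W_k\}=\{I_k=r,\ J_k=s,\ D_k\in W_k\}.\tag{1}$$

This lemma is deterministic. Its use is that the three conditions on the right of (1) are independent, by Lemma 2.2.

### 3.1. Analytic expressions

Let $\sigma(x)=1/(1+e^{-x})$. Set $\bar\alpha_k=\log\sum_{j\le k}e^{\alpha_j}$ for $k\le d$. For $k<d$ and $t\le d$, set

$$\bar\beta_k=\log\sum_{j>k}e^{\beta_j},\qquad \bar\gamma_k=\bar\beta_k-\bar\alpha_k,$$

$$w_k=\sigma(\bar\gamma_k+\nu_k)-\sigma(\bar\gamma_k+\nu_{k+1}),\qquad C_t=\sum_{k=1}^{t-1}e^{-\bar\alpha_k-\bar\beta_k}\,w_k .$$

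**Theorem 3.3** (Categorical marginal contributions; Franceschi et al., 2024, Lemma 3.7). *The marginal contribution of $i$ to $S$ has law*

$$q_{i,S}=\sum_{r<s}Q(r,s)\,\delta_{e_r-e_s}+\Big(\sum_r Q(r,r)\Big)\delta_0,$$

*where $\delta_z$ is the point mass at $z$ and*

$$Q(r,s)=\begin{cases}
e^{\alpha_r+\beta_s}(C_s-C_r) & r<s,\\
0 & r>s,\\
e^{\beta_r-\bar\beta_r}\,\sigma(\bar\gamma_r+\nu_r) & r=s<d,\\
e^{\alpha_d-\bar\alpha_d} & r=s=d.
\end{cases}$$

Appendix A proves both lemmas and the theorem. The argument identifies the individual terms of the formula: for $r\le k<s$,

$$\mathbb P(I=r,\ J=s,\ D\in W_k)=\underbrace{e^{\alpha_r-\bar\alpha_k}}_{\mathbb P(I_k=r)}\cdot\underbrace{e^{\beta_s-\bar\beta_k}}_{\mathbb P(J_k=s)}\cdot\underbrace{w_k}_{\mathbb P(D_k\in W_k)}.\tag{2}$$

Switches can thus be described as follows. A switch through the cut at $k$ occurs with probability $w_k$. The new class is then a softmax draw from $\alpha_1,\dots,\alpha_k$, and the old class is an independent softmax draw from $\beta_{k+1},\dots,\beta_d$. In particular, the prediction changes with probability $\sum_k w_k$.

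**Example 3.4** (Three classes). Let $e^\alpha=(4,2,1)$ and $e^\beta=(1,1,1)$. The first cut has weight $w_1=\frac23-\frac12=\frac{14}{84}$, shared equally by the pairs $(1,2)$ and $(1,3)$. The second has weight $w_2=\frac14-\frac17=\frac9{84}$, shared in ratio $2:1$ by $(1,3)$ and $(2,3)$. Adding the diagonal gives

$$Q=\frac1{84}\begin{pmatrix}28&7&7+6\\0&21&3\\0&0&12\end{pmatrix}.$$

The row sums are $\frac47,\frac27,\frac17$ and every column sums to $\frac13$, as required.

### 3.2. Properties

We now return to general stochastic games. For a deterministic $u:2^{[n]}\to\mathbb R^d$, the standard value is $\phi_i(u)=\sum_S p^i(S)\,[u(S\cup i)-u(S)]$.

**Definition 3.5** (Efficiency and symmetry). Let $c_S=\sum_{i\in S}p^i(S\setminus i)-\sum_{j\notin S}p^j(S)$. The structure $p$ is *efficient* if $c_{[n]}=1$ and $c_S=0$ for all $S\ne\emptyset,[n]$. It is *symmetric* if $p^i(S)$ depends only on $|S|$.

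**Proposition 3.6** (Franceschi et al., 2024, Proposition 3.9).

*(i) If the payoffs have means $u(S)=\mathbb E[v(S)]$, then $\mathbb E[\xi_i(v)]=\phi_i(u)$.*

*(ii) If $v(S\cup i)=v(S)$ for all $S\subseteq[n]\setminus i$, then $q_i=\delta_0$.*

*(iii) If an independent coin selects $v=v'$ with probability $\pi$ and $v=v''$ otherwise, then the corresponding laws satisfy $q_i=\pi q_i'+(1-\pi)q_i''$.*

*(iv) If $p$ is efficient, then $\sum_i\mathbb E_{S\sim p^i}[\xi_i(v)]=v([n])-v(\emptyset)$ for every value of the noise.*

*(v) If $p$ is symmetric and $v(S\cup i)=v(S\cup j)$ for all $S\subseteq[n]\setminus\{i,j\}$, then $q_i=q_j$.*

The proof, which is routine, is in Appendix B. In (ii) we have included $S=\emptyset$, which the original statement omits. The case $n=1$ shows that it is needed.

## 4. Some costs of the earlier derivations

The diagonal of $Q$ has a known two-line proof, which we keep. The work lies in the entries with $r<s$, where the earlier derivations use steps that we can drop.

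**Case analysis.** Franceschi et al. condition on $\varepsilon_r$ and $\varepsilon_s$ and expand a product of indicators into $2^{d-2}$ terms. They prune a binary tree to leave at most $d-1$ terms, and a further analysis leaves $s-r$. For us these terms are the windows that partition $(\nu_s,\nu_r]$.

**Integration.** The same authors evaluate each surviving double integral with two integrations by parts, then reindex to isolate the dependence on $r$ and $s$. The random utility route is shorter. For Gumbel noise it amounts to first establishing

$$Q(r,s)=\int_{\nu_s}^{\nu_r}\frac{e^{\alpha_r+\beta_s+t}}{\big(\sum_j\max\{e^{\alpha_j},e^{\beta_j+t}\}\big)^2}\,dt ,$$

then splitting the range at the $\nu_k$, and finally integrating each piece. Of these three steps we keep only the splitting. We need no joint density of the winning scores, no change of variables and no derivative of a choice probability. Lemma 2.2, which concerns a single softmax draw, supplies every probability.

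**Product form.** The factor $e^{\alpha_r+\beta_s}$ separates from a sum whose terms do not involve $r$ or $s$. This is why the whole matrix is described by $O(d)$ numbers. In a derivation by integration the separation is an outcome of the calculation. In (2) it follows from independence.

## 5. Conclusions

**Related work in discrete choice.** The formula is not new, and our contribution is the proof. Logit transition probabilities were obtained by de Palma & Kilani (2005) and Bonin & Schneider (2006). Delle Site & Salucci (2015) extended them to imperfectly correlated noise. The closest work is that of de Palma & Kilani (2005; 2011). Sorting by $\nu$ and summing over consecutive windows, with softmax factors on sublists, already appear there, as they do in Franceschi et al. The gap $D$ is the change in maximal utility. Studying it jointly with the two choices, and bounding it by the increments of the chosen classes, are ideas from welfare analysis (Dagsvik & Karlström, 2005; de Palma & Kilani, 2011). What we have not seen elsewhere is the use of (1) to replace the integration by independence.

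**Related work in machine learning.** The independence of maxima and argmaxes over disjoint blocks underlies the top-down construction of Maddison et al. (2014). The fact that $I\le J$ is the counterfactual stability of Oberst & Sontag (2019). Our treatment of the diagonal is the standard one, found in Moulton & Jiang (2018), Angel & Spinka (2019), Lorberbom et al. (2021) and Franceschi et al. (2024). Yi et al. (2026) extend the diagonal calculation to top-$k$ samples.

**Limitations.** We did not have the full texts of the econometric papers at hand. Our account of them rests on abstracts and recollection, so that comparison concerns the method and is not line by line. Also, although Lemma 3.2 holds for any additive noise without ties, the formula is specific to the Gumbel coupling. Sampling both predictions of Example 3.4 by inversion from one uniform variable would give $Q(1,3)=0$.

**Wrap up.** Every switch of prediction is a contest between the winners of two disjoint lists of classes. Once the list is cut, the Gumbel-max trick gives the probability of the switch.

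## References

Angel, O. and Spinka, Y. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

Bonin, H. and Schneider, H. Analytical prediction of transition probabilities in the conditional logit model. *Economics Letters*, 90(1):102–107, 2006.

Dagsvik, J. K. and Karlström, A. Compensating variation and Hicksian choice probabilities in random utility models that are nonlinear in income. *Review of Economic Studies*, 72(1):57–76, 2005.

de Palma, A. and Kilani, K. Switching in the logit. *Economics Letters*, 88, 2005.

de Palma, A. and Kilani, K. Transition choice probabilities and welfare analysis in additive random utility models. *Economic Theory*, 46, 2011.

Delle Site, P. and Salucci, M. V. Transition choice probabilities in logit. *Economics Letters*, 126:135–139, 2015.

Franceschi, L., Donini, M., Archambeau, C., and Seeger, M. Explaining probabilistic models with distributional values. *ICML*, 2024. arXiv:2402.09947.

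Lorberbom, G., Johnson, D. D., Maddison, C. J., Tarlow, D., and Hazan, T. Learning generalized Gumbel-max causal mechanisms. *NeurIPS*, 2021. arXiv:2111.06888.

Lundberg, S. M. and Lee, S.-I. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

Maddison, C. J., Tarlow, D., and Minka, T. A\* sampling. *NeurIPS*, 2014.

Moulton, R. and Jiang, Y. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

Oberst, M. and Sontag, D. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019. arXiv:1905.05824.

Weber, R. J. Probabilistic values for games. In *The Shapley Value*. Cambridge University Press, 1988.

Yi, J., Fu, D. Y., and Wang, Y.-X. Gumbo: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440, 2026.

## Appendix A. Derivation of the categorical marginal contributions

### A.1. Proof of Lemma 2.2

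The variable $\theta_j+\varepsilon_j$ has distribution function $F_j(x)=\exp(-e^{\theta_j-x})$ and density $e^{\theta_j-x}F_j(x)$. Since $\prod_jF_j(x)=\exp(-e^{\bar\theta-x})$,

$$\mathbb P(\arg\max=r,\ \max\le t)=\int_{-\infty}^t e^{\theta_r-x}\exp(-e^{\bar\theta-x})\,dx=e^{\theta_r-\bar\theta}\cdot\exp(-e^{\bar\theta-t}).\qquad\square$$

### A.2. Proof of Lemma 3.2

If $I\ne J$, then $\nu_J=X_J-Y_J<X_I-Y_J<X_I-Y_I=\nu_I$.

In (1), the inclusion $\subseteq$ holds because an overall winner also wins any sublist containing it. Conversely, on the right-hand event we have $\nu_{k+1}<X_r-Y_s\le\nu_k$, so

$$\begin{aligned}
X_j&=Y_j+\nu_j\le Y_s+\nu_{k+1}<X_r &&\text{for } j>k,\\
Y_j&=X_j-\nu_j\le X_r-\nu_k\le Y_s &&\text{for } j\le k.
\end{aligned}$$

Hence $I=r$, $J=s$ and $D=D_k\in W_k$. $\square$

### A.3. Proof of Theorem 3.3

The marginal contribution is $e_I-e_J$, and $Q(r,s)=0$ for $r>s$ by Lemma 3.2. This gives the expression for $q_{i,S}$. It remains to compute $Q(r,s)$ for $r\le s$.

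**Off the diagonal.** The lists $(X_j)_{j\le k}$ and $(Y_j)_{j>k}$ use disjoint sets of noise variables. By Lemma 2.2, their two argmaxes and two maxima are therefore mutually independent. Hence so are $I_k$, $J_k$ and $D_k$.

The maxima $X_{I_k}$ and $Y_{J_k}$ are Gumbel variables with locations $\bar\alpha_k$ and $\bar\beta_k$. Lemma 2.2 for the two logits $\bar\alpha_k$ and $\bar\beta_k+t$ gives

$$\mathbb P(D_k\le t)=\mathbb P(X_{I_k}\le Y_{J_k}+t)=\sigma(\bar\gamma_k+t).$$

So $\mathbb P(D_k\in W_k)=w_k$, and taking probabilities in (1) gives (2).

Let $r<s$. On $\{I=r,\,J=s\}$, Lemma 3.2 places $D$ in $(\nu_s,\nu_r]$, which is the disjoint union of $W_r,\dots,W_{s-1}$. Summing (2),

$$Q(r,s)=\sum_{k=r}^{s-1}e^{\alpha_r-\bar\alpha_k}\,e^{\beta_s-\bar\beta_k}\,w_k=e^{\alpha_r+\beta_s}(C_s-C_r).$$

**On the diagonal.** Let $\theta_j=\max(\alpha_j-\alpha_r,\ \beta_j-\beta_r)$, so that $\theta_r=0$. Then $I=J=r$ exactly when $r$ maximises $\theta_j+\varepsilon_j$. By the ordering of $\nu$, we have $\theta_j=\alpha_j-\alpha_r$ for $j\le r$ and $\theta_j=\beta_j-\beta_r$ for $j>r$. For $r<d$, Lemma 2.2 gives

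$$Q(r,r)=\frac1{e^{\bar\alpha_r-\alpha_r}+e^{\bar\beta_r-\beta_r}}=e^{\beta_r-\bar\beta_r}\,\sigma(\bar\gamma_r+\nu_r).$$

For $r=d$ the second term of the denominator is absent, and $Q(d,d)=e^{\alpha_d-\bar\alpha_d}$. $\square$

## Appendix B. Proof of Proposition 3.6

By definition, averaging over the coalition alone gives $\mathbb E_{S\sim p^i}[\xi_i(v)]=\phi_i(v(\cdot,\varepsilon))$.

(i) Average this identity over $\varepsilon$ and use the linearity of $\phi_i$.

(ii) Every marginal contribution of $i$ is zero.

(iii) Condition on the coin.

(iv) Collecting terms as in Weber (1988), we have $\sum_i\phi_i(u)=\sum_Sc_S\,u(S)$ for every $u$. A nonzero constant $u$ shows that $\sum_Sc_S=0$, so efficiency forces $c_\emptyset=-1$. Thus $\sum_i\phi_i(u)=u([n])-u(\emptyset)$. Take $u=v(\cdot,\varepsilon)$.

(v) Let $\tau$ be the transposition of $i$ and $j$. The hypothesis on $v$ says that $v(\tau A)=v(A)$ for every coalition $A$. So for $S\not\ni i$,

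$$v(S\cup i)-v(S)=v(\tau S\cup j)-v(\tau S).$$

If $S\sim p^i$, then $\tau S\sim p^j$ by the symmetry of $p$. Hence $q_i=q_j$. $\square$
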